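# Classification with Binary Prototypes in Any Dimension: An Oracle Inequality and the Cost of the Decision Boundary

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary prototype classifier hashes a unit vector $x\in\mathbb R^d$ to $r$ bits, $\operatorname{sign}(Wx)$, and returns the label of the nearest of $m$ stored codes. Zhong et al. proved Bayes consistency for this model in fixed dimension, under an assumption on the learned hash and with a number of prototypes linear in the sample size $N$. We give finite-sample guarantees in which $d$ does not appear. For every distribution, empirical risk minimization after a random projection competes with unions of about $mr$ balls of radius at least about $1/r$. This holds up to logarithmic factors and a logarithmic dilation of the balls, provided $m$ is at least polylogarithmic. Strong universal consistency in fixed dimension follows. Under margin conditions and a covering condition near the decision boundary, we then determine the minimax excess risk as a joint function of $N$, $r$ and $m$, up to powers of $\log N$, for $m\ge C\log^6N$. The exponents involve the dimension of the boundary, and a polynomial-time rule attains them without knowing any parameter of the distribution.

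## 1 Introduction

Nearest neighbor prediction is expensive because the database is large and its points are long real vectors. Zhong, Guo, Kumar, Yan, Simcha and Dhillon [23] addressed both costs by learning a linear hash together with a small set of labeled binary codes. The database then occupies $mr$ bits, and a search takes $m$ Hamming distance computations.

Their main theorem states that a minimizer of a tanh-smoothed margin loss is Bayes consistent. It assumes that the data put little mass near the learned hyperplanes. Its proof keeps $\beta N$ prototypes, and the resulting error bound decays no faster than $N^{-1/(32d)}$. It therefore says little when $d$ is large, which is the situation hashing is meant for. It also does not tell us which distributions can be compressed well.

This paper bounds the risk and the size of the classifier in terms of the geometry of the distribution alone. Our contributions are the following.

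- **Representation.** Any union of $K$ balls of radii at least $\rho$ can be encoded with $r\approx K/m+\min\{K,1/\rho\}$ bits, for any $m$ that is at least polylogarithmic. The encoding is randomized, loses logarithmic factors, and need only reject points outside a logarithmic dilation of the balls. The centers and the dimension are arbitrary (Proposition 1).
- **Oracle inequality.** For every distribution, empirical risk minimization after a random projection competes with the best such union (Theorem 1). In fixed dimension this gives strong consistency, with no assumption on the distribution or the hash, and with $r$ and $m$ growing arbitrarily slowly (Corollary 1).
- **Matching bounds.** Under margin conditions, with a boundary of dimension $\kappa$ and $m\ge C\log^6N$, we find the minimax excess risk for every sample size and budget, up to powers of $\log N$. The upper bound is uniform in $d$ and is attained adaptively in polynomial time. The lower bound allows an arbitrary learned real matrix $W$ (Theorem 2).

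## 2 Related Work

**Prototype rules.** Prototype rules that work in the original metric can be universally consistent in very general spaces [12, 14]. Kerem and Weiss [16] give error and compression rates in $\mathbb R^d$, and gain compression by discarding prototypes far from the boundary. Reeve and Brown [19] combine nearest neighbors with random projections on manifolds. These rules store real vectors. In our setting a single binary prototype must represent many distant regions at once.

**Classifiers built on hashing.** Efremenko et al. [10] prove consistency of a locality-sensitive hashing rule. Wang and Scott [22] obtain the minimax rate for Lipschitz regression functions with Boolean functions of a hyperplane arrangement. The rates in both works depend on the ambient dimension, and neither restricts the decoder to Hamming prototypes.

**Adaptive rates.** Adaptation to intrinsic dimension or to the decision boundary is known for trees [3, 20] and support vector machines [13]. Our exponent of $N$ has the form familiar from [1, 3]. Our contribution is to attain it with binary prototypes, uniformly in $d$, and to determine the code length and memory this requires.

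**Sketches.** Proposition 1 constructs a kind of distance-sensitive Bloom filter [11, 17]. Small sketches for near neighbor queries are known when the decoder is unrestricted [7, 15]. Our construction borrows quantized Gaussian projections from [8] and random signs from CountSketch [6]. The relation between the crowding of a set and the size of its projections is a classical theme of geometric measure theory [18]. Testing neighborhoods for significance at many scales follows [2].

## 3 Formulation

### 3.1 The classifier

Let $d\ge2$ and $N\ge4$. The sample $(x_i,y_i)_{i\le N}$ is drawn i.i.d. from a distribution $P$ on $\mathcal S^{d-1}\times\{\pm1\}$. Write $\mu$ for the marginal, $\mathcal X$ for its support, and $\eta(x)=\mathbb E[Y\mid X=x]$ for a fixed version of the regression function. Let $g^*=\operatorname{sign}\eta$, with $\operatorname{sign}0=1$. The excess risk of $g$ is
$$\mathcal E(g)=P(g(X)\ne Y)-P(g^*(X)\neq Y)=\mathbb E\big[|\eta(X)|\,\mathbb 1\{g(X)\ne g^*(X)\}\big].$$

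Given $W\in\mathbb R^{r\times d}$ and labeled prototypes $b_1,\dots,b_m\in\{\pm1\}^r$, call $b_j^T\operatorname{sign}(Wx)$ the *score* of $b_j$. It equals $r$ minus twice the Hamming distance. The classifier outputs $+1$ exactly when some positive prototype scores strictly more than every negative one. Let $\mathcal G_{r,m}$ be the set of these classifiers. It grows with $r$ and $m$, since one can repeat a prototype or append a bit shared by all prototypes.

Balls $B(z,\rho)$ are closed and Euclidean. A set is *$u$-separated* if its pairwise distances exceed $u$. The letter $C$ denotes a constant that may change between occurrences and never depends on $d$. Numbered constants $C_0,C_1,\dots$ are absolute. Running times count real arithmetic operations, roundings and random draws.

### 3.2 Encoding a union of balls

For a finite family $\mathcal U=\{B(z_i,\rho_i)\}$ with centers on the sphere and $c\geq1$, let $U_c=\bigcup_iB(z_i,c\rho_i)$ and
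$$\ell_c(\mathcal U)=\mathbb E\big[\eta_+(X)\mathbb 1\{X\notin U_1\}+\eta_-(X)\mathbb 1\{X\in U_c\}\big],$$
where $\eta_\pm=\max\{\pm\eta,0\}$. This bounds the excess risk of every classifier that is positive on $U_1$ and negative outside $U_c$.

**Proposition 1 (Representation).** *There is an absolute constant $C_0$ with the following property. Let $K\geq 1$ be an integer, and let $\mathcal U$ have at most $K$ balls, all of radius at least $\rho\in(0,1]$. Let $0<\delta\le1/2$, $\Lambda\ge\log(2K/(\rho\delta))$ and $c=C_0\sqrt\Lambda$. Suppose that*
$$m\ge C_0\Lambda^3,\qquad r\ge C_0\Lambda^{13}\Big(\frac Km+\min\Big\{K,\frac1\rho\Big\}\Big).\tag{1}$$
*Then there is a random $g\in\mathcal G_{r,m}$ such that, for each $x\in\mathcal S^{d-1}$,*
$$\mathbb P(g(x)=-1)\le\delta\ \text{ if }x\in U_1,\qquad \mathbb P(g(x)=1)\le\delta\ \text{ if }x\notin U_c.$$
*In particular, $\mathbb E\,\mathcal E(g)\le\ell_c(\mathcal U)+\delta$ for every $P$. One can sample $g$ in expected time polynomial in $d$, $K$ and $\Lambda$.*

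### 3.3 Two training rules

**Projected risk minimization.** Draw a $D\times d$ standard Gaussian matrix $\Pi$, where $D=\lceil96\log N\rceil$. Let $\mathcal G_{r,m}(\Pi)$ consist of the classifiers in $\mathcal G_{r,m}$ with $W=W'\Pi$ for some $W'$. Return a minimizer $\hat g$ of the training error over this class. When $d\le D$, almost surely $W$ is unrestricted. As in [23], the analysis concerns a global minimizer, but we use the zero-one loss.

**The multiscale rule.** Set
$$n=\lfloor N/2\rfloor,\quad J_{\max}=\lceil\log^2N\rceil,\quad \delta=1/N,\quad \Lambda=C_2\log^2N,\quad c=C_0\sqrt\Lambda,$$
and let $t_j=2^{-j}$ and $u_j=t_j/(3c+6)$. Take $C_2$ large enough that $\Lambda\ge\log(2K/(\rho\delta))$ for $K=N(J_{\max}+1)$ and $\rho=3u_{J_{\max}}$.

1. For $0\le j\le J_{\max}$, choose a maximal $u_j$-separated subset $Z_j$ of the first $n$ sample points. The *cell* of *depth* $j$ with center $z\in Z_j$ consists of the points of $B(z,2u_j)$ whose nearest element of $Z_j$ is $z$. Ties are broken by index.
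2. On the next $n$ examples, let $\mu_n(V)$ and $S_V$ be the averages of $\mathbb 1\{x_i\in V\}$ and $y_i\mathbb 1\{x_i\in V\}$. A cell $V$ is *significant* if $|S_V|>C_3(\sqrt{\mu_n(V)\Lambda/n}+\Lambda/n)$. It is then called *positive* or *negative* according to the sign of $S_V$.
3. For each $J\le J_{\max}$, form a family $\mathcal U_J$ using only cells of depth at most $J$. The *level* of a positive cell with center $z$ and depth $j$ is the least $i\in\{0,\dots,j\}$ such that no negative cell of depth at least $i$ has its center in $B(z,(3c+2)u_i)$. Discard the cell if there is no such $i$. For each $i$, take a maximal $u_i$-separated subset of the centers of cells of level $i$. Put a ball of radius $3u_i$ around each chosen center.
4. Take the largest $J$ for which (1) holds with $K=\max\{1,|\mathcal U_J|\}$ and $\rho=3u_J$. Return the classifier that Proposition 1 builds from $\mathcal U_J$. If there is no such $J$, return a constant.

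This rule uses only the sample, $r$ and $m$. Its expected running time is polynomial in $N$ and $d$.

## 4 Theoretical Analysis

### 4.1 Oracle inequality and consistency

**Assumption 1 (Tsybakov margin).** *For some $\alpha\ge0$ and $A\ge1$, $\mu(|\eta|\le t)\le At^\alpha$ for all $t>0$.*

Every distribution satisfies this with $\alpha=0$ and $A=1$.

**Theorem 1 (Dimension-free oracle inequality).** *Let $P$ satisfy Assumption 1, and let $\hat g$ be the projected risk minimizer. Let $\mathcal U,K,\rho,\delta,\Lambda$ satisfy the hypotheses of Proposition 1, including (1), with $K\le N$ and $\delta\ge1/N$. Then, with $c=36C_0\sqrt\Lambda$,*
$$\mathbb E\,\mathcal E(\hat g)\le2\ell_c(\mathcal U)+4\delta+C\Big(\frac{r(m+\log^2N)}N\Big)^{\frac{1+\alpha}{2+\alpha}},$$
*where $C$ depends only on $\alpha$ and $A$.*

The rule does not know $\mathcal U$, so the bound may be minimized over all admissible families.

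**Corollary 1 (Strong universal consistency).** *Fix $d$. If $r,m\to\infty$ and $r(m+\log^2N)=o(N)$, then $\mathcal E(\hat g)\to0$ almost surely for every $P$.*

### 4.2 Risk, code length and memory

Let $\mathcal X_\pm=\{x\in\mathcal X:\pm\eta(x)>0\}$. We measure the distance to the decision boundary by the $1$-Lipschitz function
$$\Delta(x)=\min\big\{2,\ \max\{\operatorname{dist}(x,\mathcal X_+),\operatorname{dist}(x,\mathcal X_-)\}\big\},\qquad \operatorname{dist}(x,\emptyset)=\infty.$$

**Assumption 2 (Boundary geometry).** *For some $\gamma>0$ and $0<\kappa\le k$:*

*(i) $\mathbb E[|\eta(X)|\mathbb 1\{\Delta(X)\le h\}]\le Ah^\gamma$ for $0<h\le1$;*

*(ii) for $0<u\le t\le2$, the set $\{x\in\mathcal X:\Delta(x)\le t\}$ can be covered by at most $A(t/u)^kt^{-\kappa}$ balls of radius $u$.*

Part (i) is a margin-noise condition in the sense of [21]. Part (ii) says that the boundary has dimension at most $\kappa$ inside a support of dimension at most $k$. Let $\mathcal P$ be the class of distributions satisfying both assumptions with given $(k,\kappa,\gamma,\alpha,A)$, and define
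$$\Psi=N^{-\frac{\gamma(1+\alpha)}{\gamma(2+\alpha)+\kappa(1+\alpha)}}+(mr)^{-\gamma/\kappa}+r^{-\gamma/\min\{\kappa,1\}}.$$

**Theorem 2 (Minimax risk under a budget).** *Let $r\ge1$ and $m\ge C_0C_2^3\log^6N$. There are constants $a$ and $C$, depending only on $(k,\kappa,\gamma,\alpha,A)$, such that the following hold.*

*(a) For every $d$ and every $P\in\mathcal P$, the output $g$ of the multiscale rule satisfies $\mathbb E\,\mathcal E(g)\le C(\log N)^a\,\Psi$.*

*(b) Suppose $d\ge\lceil\kappa\rceil+1$ and $A$ exceeds a constant depending on $\kappa$ and $\gamma$. Then every rule, possibly randomized, with output $g\in\mathcal G_{r,m}$ satisfies $\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(g)\ge\Psi/C$.*

The three terms of $\Psi$ are the costs of limited data, limited memory and limited code length. Two cases illustrate the result.

- Suppose $\mathcal X$ has covering numbers $O(u^{-k})$ and $\eta$ is $s$-Hölder on $\mathcal X$, with $s\le1$. Then $|\eta|=O(h^s)$ wherever $\Delta\le h$. Assumption 1 therefore gives Assumption 2 with $\kappa=k$ and $\gamma=s(1+\alpha)$, after enlarging $A$. The first term of $\Psi$ is $N^{-s(1+\alpha)/(s(2+\alpha)+k)}$. For $s=1$, $\alpha=0$ and $k\geq1$, excess risk $N^{-1/(k+2)}$ is reached with $N^{k/(k+2)}$ prototype bits and code length $N^{1/(k+2)}$, all up to logarithms. The ambient dimension may grow arbitrarily fast with $N$.
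- Suppose $\mathcal X$ is a compact smooth $k$-manifold with $k\ge2$, and $\{x\in\mathcal X:\Delta(x)\le t\}$ lies within $O(t)$ of a compact smooth $(k-1)$-manifold. Then (ii) holds with $\kappa=k-1$, and $\eta$ need not be continuous. The dimension of the support then affects only constants and logarithmic factors.

### 4.3 Main lemmata

Theorem 1 separates into an estimation bound and an approximation bound.

**Lemma 1 (Estimation).** *Under Assumption 1 and given $\Pi$, with probability at least $1-N^{-2}$,*
$$\mathcal E(\hat g)\le2\inf_{g\in\mathcal G_{r,m}(\Pi)}\mathcal E(g)+C\Big(\frac{r(m+\log^2N)}N\Big)^{\frac{1+\alpha}{2+\alpha}},$$
*where $C$ depends only on $\alpha$ and $A$.*

**Lemma 2 (Approximation after projection).** *In the setting of Theorem 1, $\mathbb E_\Pi\inf_{g\in\mathcal G_{r,m}(\Pi)}\mathcal E(g)\le\ell_c(\mathcal U)+2\delta$.*

Proposition 1 rests on the next three lemmata, whose constants are absolute. Fix an integer $p\ge2$. Let $q(y)=\lfloor w^Ty+\theta\rfloor$, where $w\sim\mathcal N(0,I_d)$ and $\theta$ is independent and uniform on $[0,1)$. For a finite set $S$, write $Q(S)=\mathbb E|q(S)|$ for the expected number of occupied bins. Define
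$$\psi(i)=(-1)^i\binom{2p}{p+i}\Big/\binom{2p}{p}\quad(|i|\le p),\qquad\psi(i)=0\quad(|i|>p).$$

**Lemma 3 (Kernel).** *There is a function $\Gamma$ such that $\mathbb E\,\psi(q(y)-q(z))=\Gamma(\|y-z\|)$. It satisfies $\Gamma(t)\ge1-2t$ for all $t\geq0$, and $|\Gamma(t)|\le9^{-p}$ for $t\ge3\sqrt p$.*

Call $S\subset\mathbb R^d$ *$H$-sparse* if $|S\cap B(y,R)|\le HR$ for all $y\in\mathbb R^d$ and $R\ge1$.

**Lemma 4 (Shared thresholds).** *Let $1\le M\le K\le e^p$ be integers and $H\ge1$. Let $S$ be nonempty and $H$-sparse, with $|S|\le K$. Let $\xi^j_z$, for $j\le M$ and $z\in S$, be independent, equal to each of $\pm1$ with probability $1/(2M)$, and zero otherwise. There are a number $\omega>0$, a random list of affine functions $f_1,\dots,f_T$, and random vectors $e^1,\dots,e^M\in\{-1,0,1\}^T$ such that the sums $I_j(y)=\sum_ie^j_i\operatorname{sign}f_i(y)$ have the following properties.*

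*(a) For each $y$ and $j$, almost surely no $f_i$ vanishes at $y$, and with probability at least $1-3e^{-p}$,*
$$\Big|\omega I_j(y)-\sum_{z\in S}\xi_z^j\,\Gamma(\|y-z\|)\Big|\le\frac18.\tag{2}$$

*(b) $\mathbb E\,T+1/\omega\le Cp^5(1+H/M)\,Q(S)+Cp^3K/M$.*

Crowded sets have large $H$, so they need many projections. The next lemma shows that they occupy correspondingly few bins in each projection. This balance is what allows arbitrary centers.

**Lemma 5 (Splitting by crowding).** *Let $S\subset B(0,R_0)$, with $R_0\ge1$ and $|S|\le K\le e^p$. Then $S$ can be partitioned into at most $2p$ sets $S'$, each of which is $H$-sparse for some $H\ge1$ such that $Q(S')\le C\sqrt p\,\min\{K/H,R_0\}$.*

The last lemma controls the multiscale rule.

**Lemma 6 (Multiscale cover).** *Let $P\in\mathcal P$ and $K_J=Cc^k2^{J\kappa}$, for a large enough $C$. There is an event $G$ of probability at least $1-1/N$ on which $|\mathcal U_J|\le K_J$ for all $J\le J_{\max}$. Moreover, if $J\le J_{\max}$ and $K_J\le n$, then*
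$$\mathbb E\Big[\mathbb 1_G\max_{J\le J'\le J_{\max}}\ell_c(\mathcal U_{J'})\Big]\le C\Big(2^{-J\gamma}+\Lambda\,(K_J/n)^{\frac{1+\alpha}{2+\alpha}}\Big).$$
*The constants depend only on the parameters of $\mathcal P$.*

## 5 Conclusion

The size of a binary prototype classifier can be controlled by the number of balls needed to describe the decision, whatever the ambient dimension. On the classes of Section 4.2 this gives the optimal dependence on data, memory and code length, up to logarithms. The logarithmic exponents are large, and we have not tried to reduce them. Our results concern the two rules of Section 3.3. It remains open whether gradient training of the smoothed objective of [23] has similar guarantees.

# Appendix

## A Proofs

The proofs use three standard results.

**Lemma 7 (Bernstein's inequality; Section 2.8 in [5]).** *Let $Z$ be a sum of independent centered variables bounded in absolute value by $b$, with total variance at most $v$. Then $\mathbb P(|Z|>t)\le2\exp(-t^2/(2v+2bt/3))$. Consequently $\|Z\|_{L^s}\le C(\sqrt{sv}+sb)$ for $s\ge1$.*

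**Lemma 8 (Relative deviations; from Theorem 5.1 in [4]).** *Suppose a class of sets has at most $\mathsf S$ traces on any $2N$ points, and let $\epsilon=\log(8\mathsf S/\delta)/N$. With probability at least $1-\delta$, the empirical measure $P_N$ satisfies $|P_N(F)-P(F)|\le C(\sqrt{P(F)\epsilon}+\epsilon)$ for every $F$ in the class.*

**Lemma 9 (Gaussian singular values; from Theorem II.13 in [9]).** *For $D\ge32$, both singular values of a $D\times2$ standard Gaussian matrix lie in $[\sqrt D/2,3\sqrt D/2]$ with probability at least $1-2e^{-D/32}$.*

We also use a counting bound. Homogeneous halfspaces in $\mathbb R^{d'}$ have VC dimension at most $d'$. By Sauer's lemma, the classifiers in $\mathcal G_{r,m}$ give at most
$$(n+1)^{d'r}\,2^{m(r+1)}\tag{3}$$
labelings of $n$ points that lie in a $d'$-dimensional linear subspace.

### A.1 Proof of Proposition 1

*Proof.* Take $p=\lceil C_1\Lambda\rceil$, with $C_1\geq 2$ so large that $(480p^3K+1)e^{-p}\le\delta/2$. Put $c_0=800\sqrt p$ and
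$$M=\min\{K,\lfloor(m-2)/(160p^3)\rfloor\}.$$
For large $C_0$ we have $c\ge c_0$, $M\ge1$ and $K/M\le1+Cp^3K/m$.

If $\mathcal U$ is empty, or if some $c_0\rho_i\ge2$, a constant classifier suffices. Otherwise assign ball $i$ to the *scale* $s$ with $2^{-s-1}<\rho_i\le2^{-s}$. At most $2p$ scales occur, and each has $\rho\le2^{-s}\le1/200$.

**Blocks.** Draw $40p$ independent standard Gaussian vectors $v$. For each $v$ and each scale $s$, set $\lambda=32\cdot2^{-s}$ and define the chart
$$y(x)=\frac{x}{\lambda\,v^Tx}.$$
Let $S$ be the set of images $y(z)$ of those centers $z$ of scale $s$ with $v^Tz\in[1,2]$. Then $S\subset B(0,1/\rho)$. Split $S$ by Lemma 5, and call each part a *block*. There are at most $160p^3$ blocks in all.

Apply Lemma 4 independently to each block, and put $\tau=\lfloor1/(4\omega)\rfloor$. Conditionally on the vectors $v$, Lemmata 4(b) and 5 give, for each block,
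$$\mathbb E(T+\tau)\le Cp^{11/2}\big(K/M+\min\{K,1/\rho\}\big).\tag{4}$$

**Rows and prototypes.** We first allow prototype entries in $\{-1,0,1\}$. For each affine function $f(y)=w^Ty+\beta$ of a block, add the row $w+\lambda\beta v$ to $W$. For any fixed $x$, almost surely,
$$\operatorname{sign}\big((w+\lambda\beta v)^Tx\big)=\operatorname{sign}(v^Tx)\,\operatorname{sign}f(y(x)).$$
Let $\Omega=1+\sum_{\rm blocks}(T+\tau)$, and add $\Omega$ copies of each $v$ as further rows.

For every block and every $j\le M$, create a positive prototype. It has entries $e^j$ on the rows of the block, ones on $\Omega-\tau$ copies of $v$, and zeros elsewhere. Its score is
$$\operatorname{sign}(v^Tx)\,\big(I_j(y(x))-\tau+\Omega\big).$$
Using the copies of the first vector $v_1$, create two negative prototypes with scores $\pm\Omega\operatorname{sign}(v_1^Tx)$. The larger negative score is always $\Omega$.

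Since $|I_j|\le T$, a positive prototype has a negative score when $v^Tx<0$. Since $I_j$ is an integer, $I_j>\tau$ is equivalent to $\omega I_j>1/4$. Hence
$$g(x)=1\iff v^Tx>0\ \text{ and }\ \omega I_j(y(x))>1/4\ \text{ for some block and some }j.\tag{5}$$
To remove the zeros, duplicate every row and replace each entry $e$ by two signs with sum $2e$. This doubles all scores.

There are at most $160p^3M+2\le m$ prototypes. The number of rows is at most $2(40p+1)\Omega$. By (4), its expectation is at most $Cp^{25/2}(K/m+\min\{K,1/\rho\})$. By (1), this is at most $r/2$ for large $C_0$.

Now fix $x$. Outside an event of probability $480p^3Ke^{-p}$, the estimate (2) holds at $y(x)$ for all blocks and all $j$.

**Points outside $U_c$.** Consider a block with $v^Tx>0$, and a center $z$ whose image lies in it. Nonzero vectors satisfy
$$\Big\|\frac a{\|a\|}-\frac b{\|b\|}\Big\|\le\frac{2\|a-b\|}{\|b\|}.\tag{6}$$
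As $\|y(z)\|\ge1/(2\lambda)$, this gives
$$\|y(x)-y(z)\|\ge\frac{\|x-z\|}{4\lambda}>\frac{c_0}{256}\ge3\sqrt p.$$
By Lemma 3, the kernel sum in (2) has absolute value at most $K9^{-p}\le(e/9)^p<1/8$. Thus (2) and (5) give $g(x)=-1$.

**Points in $U_1$.** Let $x$ lie in a ball of scale $s$ with center $z$. For each $v$, the event
$$v^Tz\in[1,2],\qquad|v^T(x-z)|\le3\|x-z\|$$
has probability at least $0.135-0.003>1/8$. On this event $v^Tx\ge1/2$, and
$$\lambda\|y(x)-y(z)\|\le\frac{\|x-z\|}{v^Tx}+\frac{|v^T(x-z)|}{(v^Tx)(v^Tz)}\le8\cdot2^{-s}=\frac\lambda4.$$
So $y(z)$ belongs to a block, and $\Gamma(\|y(x)-y(z)\|)\ge1/2$.

For each $j$, the variable $\xi^j_{y(z)}$ equals $1$ with probability $1/(2M)$. The rest of the kernel sum is independent of it and symmetric. The whole sum is therefore at least $1/2$ with probability at least $1/(4M)$. This happens for some $j\le M$ with probability at least $1-e^{-1/4}>1/5$.

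The $40p$ trials are independent, so all of them fail with probability at most $(39/40)^{40p}\le e^{-p}$. If one succeeds and (2) holds, then $\omega I_j(y(x))\ge3/8$, and $g(x)=1$ by (5).

In both cases the error probability is at most $\delta/2$. Finally, repeat the construction until it has at most $r$ rows. By Markov's inequality this conditions on an event of probability at least $1/2$, so the error probability is at most $\delta$. The constructions in Lemmata 4 and 5 are explicit and have polynomial expected size, which gives the running time. □

### A.2 Proof of Theorem 1 and Corollary 1

*Proof.* Take expectations in Lemma 1 and apply Lemma 2. The exceptional event contributes at most $N^{-2}$, which the last term absorbs. This proves the theorem.

For the corollary, fix $\epsilon\in(0,1/2]$. Choose compact sets $F_+\subset\{\eta>0\}$ and $F_-\subset\{\eta\le0\}$ with $\mu(F_+\cup F_-)\ge1-\epsilon$. They are a positive distance apart. Cover $F_+$ by a family $\mathcal U$ of at most $K=\lceil(3/\rho)^d\rceil$ balls of radius $\rho$ centered in $F_+$.

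Take $\delta=\epsilon$, $\Lambda=\log(2K/(\rho\epsilon))$ and $c=C_0\sqrt\Lambda$. Then $c\rho\to0$ as $\rho\to0$. Fix $\rho$ so small that $U_c$ misses $F_-$, which gives $\ell_c(\mathcal U)\le\epsilon$.

For large $N$, condition (1) holds and $D\ge d$. By Proposition 1, the infimum in Lemma 1 is then almost surely at most $2\epsilon$. Lemma 1 with $\alpha=0$ and the Borel–Cantelli lemma give $\limsup\mathcal E(\hat g)\le4\epsilon$ almost surely. Let $\epsilon\to0$ along a sequence. □

### A.3 Proof of Theorem 2

*Proof.* Put $h_N=N^{-(1+\alpha)/(\gamma(2+\alpha)+\kappa(1+\alpha))}$. The first term of $\Psi$ is $h_N^\gamma$, and
$$h_N^{-\kappa}\le N,\qquad(h_N^{-\kappa}/N)^{\frac{1+\alpha}{2+\alpha}}=h_N^\gamma.\tag{7}$$

**Part (a).** Since $\mathcal E\le1$, we may assume that $N$ exceeds a constant depending on the parameters. Put $h_0=\Psi^{1/\gamma}$ and $b=(k+28)/\min\{\kappa,1\}$. If $h_0\log^bN>1$, the claim is trivial for $a\ge b\gamma$. Otherwise choose $J\ge0$ with
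$$h_0\log^bN\le2^{-J}<2h_0\log^bN.$$
Then $J\le J_{\max}$, because $h_0\ge N^{-1/\kappa}$. As $c\le C\log N$,
$$K_J\le C(\log N)^{-28}h_0^{-\kappa},\qquad\frac1{3u_J}\le C(\log N)^{-27}h_0^{-1}.$$
The definition of $\Psi$ gives $h_0^{-\kappa}\le\min\{mr,h_N^{-\kappa}\}$ and $h_0^{-\min\{\kappa,1\}}\le r$. Also $\Lambda^{13}\le C\log^{26}N$. So (1) holds with $\rho=3u_J$ and any $K\le K_J$, and we have $K_J\le\min\{n,h_N^{-\kappa}\}$.

On the event $G$ of Lemma 6, the rule therefore selects an index at least $J$. Proposition 1, Lemma 6 and (7) give
$$\mathbb E\,\mathcal E(g)\le C\big(2^{-J\gamma}+\Lambda h_N^\gamma\big)+2/N\le C(\log N)^{\max\{b\gamma,2\}}\,\Psi.$$

**Part (b).** We build one family of distributions and use it in three ways. Let $1\le j\le\lceil\kappa\rceil$ be an integer, and let $0<\kappa'\le\min\{j,\kappa\}$. For a positive integer $l$, set
$$n=l^j,\qquad h=n^{-1/\kappa'},\qquad\vartheta=h^{\gamma/(1+\alpha)}.$$
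Here $n$ counts grid points, and $lh\le1$. Normalize the vectors $(1,hi)$, $i\in\{1,\dots,l\}^j$, to unit length, and pad them with zeros. The normalization is bi-Lipschitz on $\{1\}\times[0,1]^j$, with constants depending only on $j$.

For $\sigma\in\{\pm1\}^n$, let $P_\sigma$ give grid point $i$ mass $\vartheta^\alpha/(2n)$ and regression value $\sigma_i\vartheta$. Put the remaining mass at $(-1,0,\dots,0)$, with $\eta=-1$ there. We check that $P_\sigma\in\mathcal P$.

- Assumption 1 holds, because $\mu(|\eta|\le t)$ is zero for $t<\vartheta$ and at most $t^\alpha$ for $t\geq\vartheta$.
- On the grid $\Delta\ge h/C$, and at the extra point $\Delta>1$. The integral of $|\eta|$ over the grid is $h^\gamma/2$. This gives Assumption 2(i).
- For $u\le h$, the grid is covered by $n\le u^{-\kappa'}$ balls of radius $u$. For $u>h$, it is covered by $C(1+(lh/u)^j)$ such balls, and $(lh/u)^j=h^{j-\kappa'}u^{-j}\le u^{-\kappa'}$. So for $u\le t\le2$, the whole support needs at most $Cu^{-\kappa}\le C(t/u)^kt^{-\kappa}$ balls. This gives Assumption 2(ii).

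Misclassifying $n/4$ grid points costs excess risk
$$h^\gamma/8=n^{-\gamma/\kappa'}/8.\tag{8}$$

*Code length.* Take $j=1$, $\kappa'=\min\{\kappa,1\}$, $n=4r$ and alternating signs $\sigma$. Each bit of the hash changes at most once along the grid. Of $2r$ disjoint adjacent pairs, at least $r$ therefore have equal codes, and each such pair contains an error. By (8), every $g\in\mathcal G_{r,m}$ has excess risk at least $r^{-\gamma/\min\{\kappa,1\}}/C$.

*Memory.* If $r>N$, then $(mr)^{-\gamma/\kappa}\le h_N^\gamma$ by (7), and this term is covered by the next case. So assume $r\le N$, which gives $\log r\le m$. Take $j=\lceil\kappa\rceil$, $\kappa'=\kappa$ and $C'mr\le n\le2^jC'mr$. For a large enough constant $C'$, the count (3) with $d'=j+1$ is below $e^{n/8}$.

By Hoeffding's inequality, a uniform $\sigma$ is within Hamming distance $n/4$ of a given labeling with probability at most $e^{-n/8}$. Some $\sigma$ is thus farther than $n/4$ from every labeling realized by $\mathcal G_{r,m}$. By (8), every $g\in\mathcal G_{r,m}$ has excess risk at least $(mr)^{-\gamma/\kappa}/C$ under $P_\sigma$.

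*Sample size.* This is Assouad's argument. Take $j=\lceil\kappa\rceil$, $\kappa'=\kappa$ and $C'h_N^{-\kappa}\le n\le2^jC'h_N^{-\kappa}$. For large $C'$ we have $\vartheta\le1/2$. If $\sigma$ and $\sigma'$ differ in one coordinate, then, again for large $C'$,
$$\mathrm{KL}(P_\sigma^N,P_{\sigma'}^N)=\frac{N\vartheta^{1+\alpha}}{2n}\log\frac{1+\vartheta}{1-\vartheta}\le\frac{2N\vartheta^{2+\alpha}}n\le\frac12.$$
By Pinsker's inequality, the total variation distance is at most $1/2$. Under a uniform $\sigma$, any rule therefore mislabels each grid point with probability at least $1/4$. As in (8), its average excess risk is at least $h_N^\gamma/C$.

The largest of the three terms of $\Psi$ is at least $\Psi/3$, which completes the proof. □

### A.4 Proof of Lemma 1

*Proof.* For $g\in\mathcal G_{r,m}(\Pi)$, let $F_g^\pm=\{(x,y):g(x)\ne g^*(x),\ y=\pm g^*(x)\}$. Then $\mathcal E(g)=P(F_g^+)-P(F_g^-)$, and $\hat g$ minimizes $\mathcal E_N(g)=P_N(F_g^+)-P_N(F_g^-)$.

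Apply (3) to the projected points, with $d'=D$. By Lemma 8, with probability at least $1-N^{-2}$, all $g$ satisfy
$$|\mathcal E_N(g)-\mathcal E(g)|\le C\big(\sqrt{\mu(g\ne g^*)\,\epsilon}+\epsilon\big),\qquad\epsilon=r(m+\log^2N)/N.$$
We may assume $\epsilon\le1$. Assumption 1 gives $\mu(g\ne g^*)\le At^\alpha+\mathcal E(g)/t$ for all $t>0$. Hence $\mu(g\ne g^*)\le(A+1)\mathcal E(g)^{\alpha/(1+\alpha)}$. By Young's inequality,
$$|\mathcal E_N(g)-\mathcal E(g)|\le\tfrac13\mathcal E(g)+C\epsilon^{\frac{1+\alpha}{2+\alpha}}.$$
Apply this to $\hat g$ and to an arbitrary $g$, and use $\mathcal E_N(\hat g)\le\mathcal E_N(g)$. □

### A.5 Proof of Lemma 2

*Proof.* Write $x'=\Pi x/\|\Pi x\|$. Given $\Pi$, apply Proposition 1 on $\mathcal S^{D-1}$ to the balls $B(z_i',6\rho_i)$. The hash ignores positive scaling, so composing the result with $\Pi$ gives a random $g\in\mathcal G_{r,m}(\Pi)$.

Fix $x$, and for each $i$ fix a two-dimensional subspace containing $x$ and $z_i$. By Lemma 9, $\Pi$ has condition number at most $3$ on all these subspaces, except with probability $2Ke^{-D/32}\le1/N\le\delta$. In that case (6), applied to $\Pi$ and to its inverse on each subspace, gives
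$$\tfrac16\|x-z_i\|\le\|x'-z_i'\|\le6\|x-z_i\|.$$
So $x\in U_1$ puts $x'$ in one of the new balls, and $x\notin U_c$ puts $x'$ outside all their dilations by $C_0\sqrt\Lambda$. In either case $g(x)$ has the prescribed sign with probability at least $1-2\delta$. Integrating over $x$ gives $\mathbb E\,\mathcal E(g)\le\ell_c(\mathcal U)+2\delta$. □

### A.6 Proof of Lemma 3

*Proof.* Let $t=\|y-z\|$ and $u=w^T(y-z)\sim\mathcal N(0,t^2)$. Given $w$, the difference $q(y)-q(z)$ equals $i$ with probability $(1-|u-i|)_+$. Its law thus depends only on $t$, and its expected absolute value is $\mathbb E|u|\le t$. Since $\psi(0)=1$ and $|\psi|\le1$, we have $\psi(i)\ge1-2|i|$. This gives $\Gamma(t)\ge1-2t$.

For $t>0$, let $\varphi_t$ be the density of $u$, and let $f$ be its convolution with $(1-|\cdot|)_+$. Then $\Gamma(t)=\sum_i\psi(i)f(i)$. Up to sign, this is a finite difference of $f$ of order $2p$ and unit step, divided by $\binom{2p}p$. By Fourier inversion,
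$$|\Gamma(t)|\le\|f^{(2p)}\|_\infty\le\|\varphi_t^{(2p)}\|_\infty\le\frac1{2\pi}\int_{\mathbb R}\zeta^{2p}e^{-t^2\zeta^2/2}\,d\zeta=\frac{(2p-1)!!}{\sqrt{2\pi}\,t^{2p+1}}.$$
The AM–GM inequality gives $(2p-1)!!\le p^p$. So the right side is at most $9^{-p}$ when $t\ge3\sqrt p$. □

### A.7 Proof of Lemma 4

*Proof.* For a large constant $C_4\geq1$, put
$$\sigma^2=C_4p^3(1+H/M),\qquad L=\lceil2500p\sigma^2\rceil,\qquad\omega=\sigma/(2L).$$
Independently of the $\xi^j_z$, draw $L$ independent copies $q_l(y)=\lfloor w_l^Ty+\theta_l\rfloor$ of $q$, and independent uniform variables $\zeta_l\in[0,1)$. For $i\in\mathbb Z$, define
$$G_{lj}(i)=\sum_{z\in S}\xi^j_z\,\psi(i-q_l(z)),\qquad a_{lj}(i)=\Big\lfloor\frac{\operatorname{clip}G_{lj}(i)}\sigma+\zeta_l\Big\rfloor,$$
where $\operatorname{clip}$ truncates to $[-16\sigma^2,16\sigma^2]$. The integer sequence $a_{lj}$ vanishes wherever $G_{lj}$ does, so it has finite support.

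Include $\max_j|a_{lj}(i)-a_{lj}(i-1)|$ copies of the affine function $w_l^Ty+\theta_l-i$. Choose $e^j$ so that its entries on these copies sum to $a_{lj}(i)-a_{lj}(i-1)$. This function is nonnegative exactly when $q_l(y)\ge i$. The increments of $a_{lj}$ sum to zero, so
$$\omega I_j(y)=\frac1L\sum_{l=1}^L\sigma\,a_{lj}(q_l(y)).\tag{9}$$
Each $\theta_l$ is continuous, so almost surely none of the functions vanishes at a fixed $y$.

**Part (a).** Fix $y$ and $j$, and let $G=\sum_z\xi^j_z\psi(q(y)-q(z))$. Let $\nu$ count the points $z\in S$ with $|q(y)-q(z)|\le p$. Such points satisfy $|w^T(y-z)|\le p+1$. By sparsity,
$$\mathbb E\,\nu\le\sum_{z\in S}\min\Big\{1,\frac{p+1}{\|y-z\|}\Big\}\le\int_0^1\min\Big\{K,\frac{H(p+1)}u\Big\}\,du\le Cp^2H.$$
Given $q$, the variance of $G$ is at most $\nu/M$. Minkowski's inequality and Lemma 7 give
$$\big\|\mathbb E_qG^2\big\|_{L^p(\xi)}\le\mathbb E_q\|G\|^2_{L^{2p}(\xi)}\le C\big(p\,\mathbb E\nu/M+p^2\big)\le\sigma^2/e$$
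for large $C_4$. By Markov's inequality, $\mathbb E_qG^2\le\sigma^2$ with probability at least $1-e^{-p}$ over $\xi$. Fix such a $\xi$.

The summands in (9) are now i.i.d. Rounding with a uniform shift is unbiased, so their mean is $\mathbb E_q\operatorname{clip}G$. Since $|G-\operatorname{clip}G|\le G^2/(16\sigma^2)$, this mean is within $1/16$ of
$$\mathbb E_qG=\sum_{z\in S}\xi^j_z\,\Gamma(\|y-z\|).$$
Each summand has second moment at most $4\sigma^2$ and absolute value at most $17\sigma^2$. By Lemma 7, the average deviates from its mean by more than $1/16$ with probability at most $2\exp(-L/(2500\sigma^2))\le2e^{-p}$. This proves (a).

**Part (b).** We have $T\le2\sum_{l,i}\max_j|a_{lj}(i)|$. Let $\nu_l(i)=|\{z\in S:|i-q_l(z)|\le p\}|$. Then $\sum_i\nu_l(i)\le(2p+1)K$, and $\nu_l(i)$ is positive for at most $(2p+1)|q_l(S)|$ values of $i$. At all other values, every $a_{lj}(i)$ is zero.

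Since $M^{1/p}\le e$, Lemma 7 gives
$$\mathbb E_\xi\max_j|G_{lj}(i)|\le M^{1/p}\|G_{l1}(i)\|_{L^p(\xi)}\le C\big(\sqrt{p\nu_l(i)/M}+p\big).$$
Using $|a_{lj}|\le|G_{lj}|/\sigma+1$, $p\le\sigma$ and $\sqrt t\le1+t$, we get
$$\mathbb E_\xi\max_j|a_{lj}(i)|\le C\Big(1+\frac{p\,\nu_l(i)}{M\sigma^2}\Big).$$
Summing over $l$, and over those $i$ with $\nu_l(i)>0$,
$$\mathbb E\,T\le CL\Big(pQ(S)+\frac{p^2K}{M\sigma^2}\Big)\le Cp^5(1+H/M)Q(S)+Cp^3K/M.$$
Finally, $1/\omega\le2L$ obeys the same bound, because $Q(S)\ge1$. □

### A.8 Proof of Lemma 5

*Proof.* First let $F\subset B(y,R)$ have at most $K$ points, with $R\ge1$. Then $|q(F)|\le2+2\max_{z\in F}|w^T(z-y)|$. The Gaussian maximal inequality gives
$$Q(F)\le2+2R\sqrt{2\log(2K)}\le CR\sqrt p.\tag{10}$$

For $z\in S$, let $H(z)=\max_{R\ge1}|S\cap B(z,R)|/R\in[1,K]$, and let $R_z$ attain the maximum. Partition $S$ into the sets $S_i=\{z:2^i\le H(z)<2^{i+1}\}$. At most $1+\log_2K\le2p$ of them are nonempty. Fix $i$ and put $H=2^{i+2}$.

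Suppose a ball $B(y,R)$ with $R\ge1$ contains some $z\in S_i$. It then lies in $B(z,2R)$, so it contains at most $2R\cdot2^{i+1}=HR$ points of $S$. Thus $S_i$ is $H$-sparse.

By the finite Vitali covering lemma, the balls $B(z,R_z)$, $z\in S_i$, have a disjoint subfamily whose threefold dilations cover $S_i$. Each selected ball contains at least $2^iR_z$ points of $S$. The selected radii therefore sum to at most $K/2^i=4K/H$.

Summing (10) over the dilations gives $Q(S_i)\le C\sqrt p\,K/H$. Applying (10) to $B(0,R_0)$ gives $Q(S_i)\le C\sqrt p\,R_0$. □

### A.9 Proof of Lemma 6

*Proof.* Condition on the first $n$ points, which almost surely lie in $\mathcal X$. There are at most $N(J_{\max}+1)$ cells. By Lemma 7 and a union bound, with probability at least $1-1/N$ every cell $V$ satisfies
$$\Big|S_V-\int_V\eta\,d\mu\Big|+|\mu_n(V)-\mu(V)|\le C\big(\sqrt{\mu(V)\Lambda/n}+\Lambda/n\big),$$
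with an absolute $C$. Call this event $G$, and work on it from now on. The quantities $\mu_n(V)+\Lambda/n$ and $\mu(V)+\Lambda/n$ are then within a constant factor of each other. So for large $C_3$, every positive cell meets $\mathcal X_+$, every negative cell meets $\mathcal X_-$, and every other cell satisfies
$$\Big|\int_V\eta\,d\mu\Big|\le C\big(\sqrt{\mu(V)\Lambda/n}+\Lambda/n\big).\tag{11}$$

**Size.** By Assumption 2(ii), the set $\mathcal X_j=\{x\in\mathcal X:\Delta(x)\le4t_j\}$ is covered by $Cc^k2^{j\kappa}$ balls of radius $u_j/2$. The same number bounds the size of any $u_j$-separated subset of $\mathcal X_j$. Choose the constant in $K_J$ so that these numbers, summed over $j\le J$, are at most $K_J$.

Let $z$ be the center of a positive cell of level $i\ge1$. Then $\operatorname{dist}(z,\mathcal X_+)\le2u_i$. By minimality of $i$, some negative cell of depth at least $i-1$ has its center within $(3c+2)u_{i-1}$ of $z$. Hence
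$$\operatorname{dist}(z,\mathcal X_-)\le(3c+4)u_{i-1}\le2t_i.$$
So $z\in\mathcal X_i$, and this is trivially true for $i=0$ as well. It follows that $|\mathcal U_J|\le K_J$.

**Correctly treated points.** Fix $j\le J\le J'$, and consider the family $\mathcal U_{J'}$. Let
$$\Sigma_j=\{x\in\mathcal X:\eta(x)\ne0,\ t_j<\Delta(x)\le2t_j\}.$$
Suppose $x\in\Sigma_j$ lies in a significant cell $V$ of depth $j$, with center $z$. No point of $\mathcal X$ of the opposite sign lies within $t_j$ of $x$, and $\operatorname{diam}V\le4u_j<t_j$. So $V$ has the sign of $\eta(x)$.

First let $\eta(x)>0$. A negative cell of depth at least $j$ centered in $B(z,(3c+2)u_j)$ would put a point of $\mathcal X_-$ within $(3c+6)u_j=t_j$ of $x$. This is impossible, so $V$ has a level $i\le j$. Some chosen center of level $i$ lies within $u_i$ of $z$, and hence within $3u_i$ of $x$. Thus $x\in U_1$.

Now let $\eta(x)<0$, and suppose that $x\in B(z',3cu_i)$ for a chosen center $z'$ of level $i$.

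- If $i\le j$, then $\|z-z'\|\le(3c+2)u_i$. As $V$ is negative, this contradicts the definition of the level.
- If $i>j$, the positive cell at $z'$ contains a point of $\mathcal X_+$ within $(3c+2)u_i<t_j$ of $x$. This contradicts $\Delta(x)>t_j$.

Thus $x\notin U_c$. For either sign, $x$ contributes nothing to $\ell_c(\mathcal U_{J'})$.

**The remaining points.** The other points with $\eta\neq0$ are of three kinds, none of which depends on $J'$.

First, the points with $\Delta\le t_J$ contribute at most $A2^{-J\gamma}$, by Assumption 2(i).

Second, a point of $\Sigma_j$ may lie in no cell of depth $j$. It is then farther than $u_j$ from each of the first $n$ sample points. So it lies in a ball of the cover of $\mathcal X_j$ that contains none of them. Since $t(1-t)^n\le1/n$ on $[0,1]$, the expected mass of such points, summed over $j\le J$, is at most $K_J/n$.

Third, a point of $\Sigma_j$ may lie in a cell $V$ of depth $j$ that is not significant. The center of $V$ belongs to $\mathcal X_j$, so there are at most $K_J$ such cells over all $j\leq J$. On $V\cap\mathcal X$ the function $\eta$ does not change sign, so (11) bounds $I_V=\int_V|\eta|\,d\mu$.

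For $0<t\le1$, put $a_V=\mu(V\cap\{|\eta|\le t\})$. Then $\mu(V)\le a_V+I_V/t$. Substituting this in (11) and using the AM–GM inequality gives
$$I_V\le C\Big(t\,a_V+\frac\Lambda{nt}\Big).$$
Cells of one depth are disjoint, so Assumption 1 gives $\sum_Va_V\le(J+1)At^\alpha\le C\Lambda t^\alpha$. Therefore
$$\sum_VI_V\le C\Lambda\Big(t^{1+\alpha}+\frac{K_J}{nt}\Big).$$
Take $t=(K_J/n)^{1/(2+\alpha)}\le1$ and add the three contributions. □
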